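# The Price of Asynchrony in Distributed Kernelized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous bandit algorithms are meant for systems in which nobody knows beforehand when a client will act or whether it will report back. We ask what this ignorance costs. The *price of asynchrony* is the smallest factor by which a single algorithm can stay, on every schedule of client activity, within the minimax regret attainable when that schedule is known. In our setting the schedule and the arm sets (of size at most $K$) are fixed in advance, messages may have any size, and the number of clients may grow with the horizon $T$.

We determine the price up to logarithmic factors for three standard kernel families in dimension $d$. For the Gaussian kernel and for Matérn kernels with smoothness $\nu\ge d/2$ it is polylogarithmic, so one algorithm is nearly minimax optimal on all schedules at once. For Matérn kernels with $\nu<d/2$ and fixed $K$, no such algorithm exists: the price is $T^{q(q-1)/(2(q+2)(q+3))}$, where $q=2d/(2\nu+d)$. For the linear kernel on the unit ball it is $\max\{1,\min\{d/K,\sqrt{T/K}\}\}^{1/10}$.

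## 1 Introduction

In a contextual bandit problem, a learner repeatedly picks an arm from a changing candidate set and sees the reward of that arm only. Kernel bandits place the reward function in a reproducing kernel Hilbert space (RKHS), which covers linear and many non-parametric models (Valko et al., 2013). When the interactions are spread over many clients, pooling their observations through a server lowers the total regret.

Waiting for every client is impractical, and this has motivated asynchronous algorithms for linear bandits (Li & Wang, 2022; He et al., 2022). Li et al. (2023) gave one for kernel bandits, with regret $\tilde O(\gamma_T\sqrt T+N\gamma_T)$ for $N$ clients, where $\gamma_T$ is the maximum information gain. Its leading term matches the synchronous guarantee, which suggests that robustness to delays and unavailability comes for free. In these models, however, a client can reach the server after each of its interactions. A client that goes offline, keeps working, and never returns is not covered.

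The main difficulty with such clients is deciding how much to explore. A client whose findings will be pooled with those of many others should explore very little. A client that is on its own must explore much more. It may have to decide before it can know which case applies.

In this paper, we quantify the resulting loss. We compare an algorithm that does not know the schedule with the best algorithm designed for that same schedule. Both have the same opportunities to communicate, with messages of any size. Schedules and arm sets are oblivious, and any number of clients may take part. Theorem 4.8 gives the optimal worst-case ratio, up to logarithmic factors:

| Kernel | Arms per round | Price of asynchrony |
|---|---|---|
| Gaussian, or Matérn with $\nu\ge d/2$, on $[0,1]^d$ | any $K$ | $1$ |
| Matérn with $\nu<d/2$ on $[0,1]^d$ | fixed $K$ | $T^{\frac{q(q-1)}{2(q+2)(q+3)}}$, where $q=\frac{2d}{2\nu+d}$ |
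| Linear, on the unit ball of $\mathbb R^d$ | any $K$ | $\max\{1,\min\{d/K,\sqrt{T/K}\}\}^{1/10}$ |

The threshold $\nu=d/2$ is where $\gamma_T=\tilde\Theta(T^{q/2})$ crosses $\sqrt T$, and hence where the bound $\gamma_T\sqrt T$ stops being sub-linear.

The exponents are small, but the failure behind them is severe. With two arms and a linear kernel in dimension $d\ge\sqrt T$, every algorithm does one of the following:

- It has regret $\Omega(T^{4/5})$ on a schedule where $\tilde O(T^{3/4})$ is possible.
- It has *linear* regret on a schedule where $\tilde O(T^{19/20})$ is possible without any communication.

Our upper bounds come from an algorithm that explores at different rates at different Nyström resolutions. Its analysis rests on a potential lemma for partially ordered time. Our lower bounds come from two families of schedules that neither the server nor a working client can tell apart.

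## 2 Related Works

Research on distributed bandits has concentrated on the volume of communication. Li & Wang (2022), He et al. (2022) and Fan et al. (2023) treat asynchronous linear bandits. For kernels, Li et al. (2022) and Pavlovic et al. (2024) give synchronous protocols, and Dubey & Pentland (2020) study fixed networks. The closest work is Li et al. (2023), from which we take the star network, the reward model and the goal of robustness to unavailable clients. Our lower bounds do not contradict its guarantee, because they use clients that cannot reach the server. In the centralized case, Ma & Scarlett (2026) prove a $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for all non-constant continuous kernels on compact domains. Smaller rates can be attained with few arms (Foster & Rakhlin, 2020).

Particular feedback patterns have also been studied, such as delays with a fixed arm set (Vakili et al., 2023) and batches with adversarial contexts (Han et al., 2020). Theorem 4.5 extends the idea of showing a fresh direction in each batch, used in the latter work. With full information, Gatmiry & Schneider (2024) study an arbitrary known visibility graph, and Hsieh et al. (2022) adapt to unknown delays.

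Separating synchronous from asynchronous systems by indistinguishable executions is classical (Arjomandi et al., 1983). Our lower bound combines this idea with the exploration dilemma behind apple tasting (Helmbold et al., 2000) and behind the impossibility of adapting to smoothness (Locatelli & Carpentier, 2018). Here the function class is known, and only the schedule is not. Our algorithm borrows its layers from Auer (2002) and Valko et al. (2013), and robust inverse-propensity estimation from Camilleri et al. (2021).

## 3 Preliminaries

### 3.1 Problem Formulation

A *schedule* $\sigma$ is a finite sequence of events, fixed in advance. It contains $T\ge2$ *rounds* and any number of *contacts*. In round $t$, a client $i_t$ named by the schedule sees an arm set $\mathcal A_t\subseteq\mathcal X$, picks $\mathbf x_t\in\mathcal A_t$, and observes $y_t=f(\mathbf x_t)+\eta_t$. In a contact, one client and the server exchange whatever they wish. The model of Li et al. (2023) has a contact of $i_t$ after every round $t$.

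We write $s\prec t$ if $s<t$ and either $i_s=i_t$, or a contact of $i_s$ after round $s$ is followed by a contact of $i_t$ before round $t$. This is the happened-before order of Lamport (1978). It is transitive, and round $t$ can depend on $y_s$ only if $s\prec t$.

**Kernelized Reward Function** The domain $\mathcal X$ is compact. The kernel $k$ is continuous, with $\max_{\mathbf x}k(\mathbf x,\mathbf x)=1$, and its features $\phi(\mathbf x)$ span at least two dimensions. We assume $f(\mathbf x)=\theta_\star^\top\phi(\mathbf x)$ with $\|\theta_\star\|\le1$, and that the $\eta_t$ are independent standard Gaussians. The arm sets are fixed in advance, with $1\le|\mathcal A_t|\le K$ and $K\ge2$.

**Regret and Price of Asynchrony** An algorithm $\mathsf A$ may use $k$, $K$, $T$, shared randomness, client identities and the global round counter. Beyond this, each party knows only its own history and what it learns in contacts. Define

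$$R(\mathsf A,\sigma)=\sup_{f,(\mathcal A_t)}\mathbb E\sum_{t=1}^T\Big(\max_{\mathbf x\in\mathcal A_t}f(\mathbf x)-f(\mathbf x_t)\Big),\qquad R^*(\sigma)=\inf_{\mathsf A}R(\mathsf A,\sigma).$$

The infimum includes algorithms tailored to $\sigma$. The *price of asynchrony* is

$$\Pi_T=\inf_{\mathsf A}\sup_\sigma\frac{R(\mathsf A,\sigma)}{R^*(\sigma)}\ \ge 1 .$$

Let $L=\lceil20\ln(KT)\rceil$. A tilde hides powers of $L$, and $\lesssim,\gtrsim,\asymp$ hide constants.

### 3.2 Nyström Dictionaries & Sparse Sets

**Dictionary Size** A nonempty set $\mathcal S\subseteq\mathcal X$ is an *$\ell$-dictionary* if every $\phi(\mathbf x)$ is within distance $\ell$ of the span of $\phi(\mathcal S)$. Let $D(\ell)$ be the smallest size of one. It is finite, non-increasing, and equal to $1$ for $\ell\ge1$. Fix $\ell_0<1$ with $D(\ell_0)\ge2$.

For the linear kernel on the unit ball, $D(\ell)=d$ for all $\ell<1$. On $[0,1]^d$ we use the following known facts (Wendland, 2004, Chapters 10–11).

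- A grid of spacing $h$ is an $O(e^{-c/h})$-dictionary for the Gaussian kernel, for some $c>0$. So $D(\ell)$ is polylogarithmic in $1/\ell$.
- The same grid is an $O(h^\nu)$-dictionary for the Matérn kernel, whose RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$.

Any $n$ points miss a cube of side $\asymp n^{-1/d}$, which supports a bump of height one and Matérn norm $O(n^{\nu/d})$. Therefore $D(\ell)\asymp\ell^{-d/\nu}$ for the Matérn kernel and $\ell\le 1$.

**Sparse Sets** A set of rounds is *$m$-sparse* if each of its elements has fewer than $m$ predecessors in the set under $\prec$. For real $b,m\ge1$, let $W(b,m)$ be the largest size of a union of $\lceil b\rceil$ such sets. For $m=1$ these are the numbers of Greene & Kleitman (1976). Note that $W(1,T)=T$.

A real triple $(\tau,r,\kappa)$ is *feasible* if $0<\tau\le1$, $r\ge1$, $1\le\kappa\le K$ and $r\kappa\le D(\tau\sqrt r/2)$. Define

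$$\mathcal R(\sigma)=\sup_{(\tau,r,\kappa)\text{ feasible}}\ \tau\,W(r,\kappa/\tau^2).\tag{1}$$

Informally, the RKHS ball has room for $r$ independent problems with $\kappa$ arms and gap $\tau$, and none of them can be solved within a $(\kappa/\tau^2)$-sparse set.

## 4 Methodology

### 4.1 Algorithm

**Layers and Streams** There is one *layer* for each $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau>1/(2\sqrt T)$. Layers keep separate data, and we omit $\tau$ from the notation. Within a layer there are *streams* $r=1,2,4,\dots$, where stream $r$ uses regularization $r$. Let $D_r=D(\tau\sqrt r/2)$. Each stream has an inverse exploration rate $\kappa_r$:

- If $D_r>rK$, the stream is *crowded*, and $\kappa_r=c_rK$ for a parameter $c_r\ge1$.
- If $r\le D_r\le rK$, it is *regular*, and $\kappa_r=D_r/r$.
- The first $r$ with $D_r<r$ is the *closing* stream. It is the last one, and $\kappa_r=1$.

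Put $m_r=\kappa_r/\tau^2$. Stream $1$ is never closing. Every non-closing stream has $r<4/\tau^2$, because $D(\ell)=1$ for $\ell\ge1$. So there are at most $L$ layers and at most $L$ streams per layer.

**Exploration** Suppose round $t$ reaches a layer with active arms $\mathcal A$. For each stream, let

$$\mathbf V_{t,r}=\sum_{s\prec t}\rho_{s,r}\mathbf M_{s,r},\qquad \mathbf H_r=r\mathbf I+\mathbf V_{t,r}.$$

Start with an empty list and $\mathbf M_{t,r}=0$. While some $\mathbf x\in\mathcal A$ satisfies

$$\phi(\mathbf x)^\top(\mathbf H_r+\mathbf M_{t,r}/\tau^2)^{-1}\phi(\mathbf x)>\tau^2,\tag{2}$$

append the first such arm to the list and add $\phi(\mathbf x)\phi(\mathbf x)^\top$ to $\mathbf M_{t,r}$. No arm is appended twice, so the final length $u_{t,r}$ is at most $K$. Each entry gets probability $\rho_{t,r}=1/(L\max\{u_{t,r},\kappa_r\})$. These probabilities sum to at most one over all streams. A round that does not reach the layer has empty lists.

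**Estimation** For $\mathbf x\in\mathcal A$, define

$$\mathbf z_r=\mathbf H_r(\mathbf H_r+\mathbf M_{t,r}/\tau^2)^{-1}\phi(\mathbf x),\qquad \mathbf v_r=\mathbf z_r-\mathbf z_{r/2},\qquad \mathbf G_r=\mathbf H_r+\mathbf H_{r/2},$$

with $\mathbf z_{1/2}=0$ and $\mathbf H_{1/2}=0$. Let $\mathcal E_{t,r}$ be the set of rounds $s\prec t$ that explored in stream $r$ or $r/2$ of this layer. With $[\cdot]_\tau$ denoting clipping to $[-\tau,\tau]$, set

$$\hat f(\mathbf x)=\sum_r\sum_{s\in\mathcal E_{t,r}}\big[\mathbf v_r^\top\mathbf G_r^{-1}\phi(\mathbf x_s)\,y_s\big]_\tau .\tag{3}$$

---

**Algorithm 1** Multi-Resolution Kernel Elimination

*At a contact*, the client and the server merge their logs. Round $t$ thus has the entries of exactly the rounds $s\prec t$.

*In round $t$:*

1. Set $\mathcal A=\mathcal A_t$.
2. For each layer $\tau$, from largest to smallest:
   - Build and log the list of every stream, using equation 2.
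   - Draw at most one entry, each entry of stream $r$ with probability $\rho_{t,r}$. If one is drawn, *explore*: play it, log its stream and reward, and end the round.
   - Otherwise remove from $\mathcal A$ every arm with $\hat f(\mathbf x)<\max_{\mathcal A}\hat f-4L^2\tau$.
3. Play any remaining arm.

---

### 4.2 Analysis of Regret on a Given Schedule

The elliptical potential argument telescopes along a sequence, which is not possible along a partial order. The following lemma replaces it.

**Lemma 4.1** (Potential on a partial order). *Let $F\ge0$ be a concave function on positive semi-definite matrices that is non-decreasing in the order $\preceq$. Let $\mathbf X_t\succeq0$ and $\mathbf V_t=\sum_{s\prec t}\mathbf X_s$, and suppose $F(\mathbf V_t)\le\Gamma$ for all $t$. For $m\ge 1$, put $\delta_t=F(\mathbf V_t+m\mathbf X_t)-F(\mathbf V_t)$. Then for all $\delta>0$ and $b\ge1$,*

$$|\{t:\delta_t\ge\delta\}|\le W(2\Gamma/\delta+1,m),\qquad \sum_t\min\{1,b\delta_t/\Gamma\}=O(L)\,W(b,m).$$

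*Proof.* Rounding $m$ up leaves $W$ unchanged and cannot decrease $\delta_t$, so assume $m$ is an integer. Give each $t$ with $\delta_t\ge\delta$ the level $\lfloor2F(\mathbf V_t)/\delta\rfloor$. We show that each level is $m$-sparse.

Suppose $t$ and $m$ of its predecessors $s_1<\dots<s_m$ have level $j$. Let $\mathbf \Sigma=\sum_i\mathbf X_{s_i}$. By transitivity, $\mathbf V_t\succeq\mathbf V_{s_i}$ for every $i$, and $\mathbf V_t-\mathbf \Sigma\succeq\mathbf V_{s_1}$. Hence

$$F(\mathbf V_t+\mathbf \Sigma)\ge\frac1m\sum_iF(\mathbf V_{s_i}+m\mathbf X_{s_i})\ge\frac{(j+2)\delta}2,\qquad F(\mathbf V_t-\mathbf \Sigma)\ge\frac{j\delta}2 .$$

Concavity gives $F(\mathbf V_t)\ge(j+1)\delta/2$, a contradiction. This proves the first claim.

For $y\in(0,1]$, the first claim and Lemma A.1 show that at most $15W(b,m)/y$ rounds have $b\delta_t/\Gamma\ge y$. Integrate over $y$, using the trivial bound $T$ for $y<1/T$. ∎

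We apply the lemma to one potential that measures information about a dictionary, and to another that measures the bias of ridge regression. Proofs of the next four results are in Appendix B.

**Lemma 4.2** (Exploration). *In each layer, $\sum_t\min\{1,u_{t,r}/\kappa_r\}$ is $O(L^3)\,W(D_r/K,m_r)/c_r$ if stream $r$ is crowded, and $O(L^3)\,W(r,m_r)$ otherwise.*

Call a round that reaches a layer *light* if $u_{t,r}\le\kappa_r$ for all $r$ and its closing list is empty.

**Lemma 4.3** (Estimation). *In each layer, the expected number of light rounds in which some active arm has $|\hat f(\mathbf x)-f(\mathbf x)|>2L^2\tau$ is $O(L^2)\max_rW(r,m_r)$.*

**Theorem 4.4.** *For any parameters $c_r\ge1$ and any schedule, the regret of Algorithm 1 is $O(L^7)$ times the largest, over all layers, of the terms*

$$\mathrm{Miss}_r=\tau\,W(r,m_r)\quad(r\text{ regular or crowded}),\qquad \mathrm{Expl}_r=\frac{\tau}{c_r}\,W(D_r/K,m_r)\quad(r\text{ crowded}).$$

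**Theorem 4.5.** *Every schedule satisfies $R^*(\sigma)\ge\ell_0\,\mathcal R(\sigma)/128$.*

For a regular stream, $(\tau,r,\kappa_r)$ is feasible, so $\mathrm{Miss}_r\le\mathcal R(\sigma)$. Any further loss comes from crowded streams, where $c_r$ must balance the two terms without knowledge of $W$.

### 4.3 Analysis of the Price of Asynchrony

We now show that every algorithm faces this conflict. Fix integers $B,n\ge1$ with $2Bn\le T$, and let $g=\lfloor T/(2Bn)\rfloor$.

**Two Families of Schedules** There are $B$ stages. At the start of a stage, $g$ pairs of new clients contact the server in a fixed order. Each of these clients has a fixed slot of $n$ consecutive rounds. One client in each pair is *returning*: it plays its slot and contacts the server at the end of the stage. Its partner has no further contact.

- In a *dropout schedule*, the partner plays its own slot.
- In a *benign schedule*, the partner stays idle. Its slot is played by a client $0$ that never contacts the server.

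In both families, client $0$ plays the final $T-2gBn$ rounds.

**Lemma 4.6** (Exploration dilemma). *Let $u\in\{1,\dots,K-1\}$ and $0<\Delta\le1/3$ satisfy $D(3\Delta)\ge u(B+1)+1$ and $n\ge1/\Delta^2$. Every algorithm has regret at least $uT/(64n\Delta)$ on some benign schedule, or at least $T\Delta/8$ on some dropout schedule.*

**Lemma 4.7** (Known schedules). *Let $q\in[1,2]$, and suppose all non-closing streams have $r\lesssim\tau^{-q}$. Then benign schedules have*

$$R^*(\sigma)=\tilde O\big(T\max\{B^{-1/q},(K/T)^{1/(q+2)}\}\big).$$

*Dropout schedules have $R^*(\sigma)=\tilde O\big(T(K/n)^{1/(q+2)}\big)$, and this bound needs no communication.*

These lemmas are proved in Appendix C. Together with Theorems 4.4 and 4.5 they give our main result, proved in Appendix D.

**Theorem 4.8** (Price of asynchrony). *In the setting of Section 3.1:*

*(a) Suppose $D(\ell)\le Ax^2D(x\ell)$ for all $x\ge1$ and $\ell\ge1/(4\sqrt T)$. With parameters that do not depend on the schedule, Algorithm 1 has regret $\tilde O(A)\,\mathcal R(\sigma)$ on every $\sigma$. Hence $\Pi_T=\tilde O(A/\ell_0)$.*

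*(b) Suppose $D(\ell)\asymp\ell^{-p}$ on $(0,1]$ with $p>2$, and let $q=2p/(p+2)$. For fixed $K$, with constants depending on $k$ and $K$,*

$$\Pi_T=\tilde\Theta\Big(T^{\frac{q(q-1)}{2(q+2)(q+3)}}\Big).$$

*(c) For the linear kernel on the unit ball of $\mathbb R^d$, $d\ge2$, with universal constants,*

$$\Pi_T=\tilde\Theta\big(Q^{1/10}\big),\qquad Q=\max\big\{1,\min\{d/K,\sqrt{T/K}\}\big\}.$$

Part (a) covers Matérn kernels with $\nu\ge d/2$, where $A=O(1)$. It also covers the Gaussian kernel, where $A=D(1/(4\sqrt T))$ is polylogarithmic for fixed $d$. For these kernels, equation 1 is the minimax regret of every schedule up to logarithmic factors.

Part (b) covers the remaining Matérn kernels, with $p=d/\nu$. The dichotomy in Section 1 follows from Lemmas 4.6 and 4.7 with $q=2$, $u=1$, $\Delta=1/6$, $B=\lfloor\sqrt T/2\rfloor$ and $n=\lceil T^{1/5}\rceil$.

## Conclusions

We determined what it costs not to know when clients will act and report, for Gaussian, Matérn and linear kernels. For smooth kernels the cost is polylogarithmic. For rough or high-dimensional kernels with few arms it is polynomial, and neither larger messages nor a global round counter removes it.

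Several questions remain. Algorithm 1 forwards whole logs, and we have not combined it with compression of the kind used by Li et al. (2023). The lower bounds use a number of clients that grows with $T$, and we have not determined the price as a function of that number. We also leave open rough kernels with growing $K$, and schedules that react to the rewards.

## References

- E. Arjomandi, M. Fischer, N. Lynch. Efficiency of synchronous versus asynchronous distributed systems. *JACM*, 1983.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- A. Dubey, A. Pentland. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020.
- L. Fan, R. Zhou, C. Tian, C. Shen. Federated linear bandits with finite adversarial actions. *NeurIPS*, 2023.
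- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- K. Gatmiry, J. Schneider. Adversarial online learning with temporal feedback graphs. arXiv:2407.00571, 2024.
- C. Greene, D. Kleitman. The structure of Sperner $k$-families. *J. Combin. Theory A*, 1976.
- Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.
- J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*, 2022.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *JMLR*, 2022.
- L. Lamport. Time, clocks, and the ordering of events in a distributed system. *CACM*, 1978.
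- C. Li, H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. *AISTATS*, 2022.
- C. Li, H. Wang, M. Wang, H. Wang. Communication efficient distributed learning for kernelized contextual bandits. *NeurIPS*, 2022.
- C. Li, H. Wang, M. Wang, H. Wang. Learning kernelized contextual bandits in a distributed and asynchronous environment. *ICLR*, 2023.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- N. Pavlovic, S. Salgia, Q. Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182, 2024.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2004.

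## A Technical Lemmas

**Lemma A.1.** *For $b,m,b',m'\ge1$,*

$$W(b,m)\le5\max\Big\{1,\frac b{b'},\frac{bm}{b'm'}\Big\}\,W(b',m').$$

*Proof.* Process an $m$-sparse set in time order. Put each element into whichever of $\lceil m/m'\rceil$ classes contains the fewest of its predecessors. Every class is then $m'$-sparse. So a set counted by $W(b,m)$ is a union of at most $\lceil b\rceil\lceil m/m'\rceil\le4b\max\{1,m/m'\}$ sets that are $m'$-sparse. Group these $\lceil b'\rceil$ at a time. ∎

The next lemma is the standard maximum-volume argument.

**Lemma A.2.** *For $\ell\in(0,1]$ there are $D(\ell)$ points of $\mathcal X$ with the following property. Each of them, $\mathbf x$, has a function $h_{\mathbf x}$ of RKHS norm at most $1/\ell$ that equals $1$ at $\mathbf x$ and $0$ at the others.*

*Proof.* Maximize $\det(\mathbf K_{\mathcal S})/\ell^{2|\mathcal S|}$ over nonempty finite $\mathcal S\subseteq\mathcal X$, where $\mathbf K_{\mathcal S}$ is the kernel matrix.

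A maximizer exists. Let $a=D(\ell/2)$ and $n=|\mathcal S|\ge2a$. The $a$ largest eigenvalues of $\mathbf K_{\mathcal S}$ are at most $n$, and the others sum to at most $n\ell^2/4$. By the AM–GM inequality, the objective is at most $(n/\ell^2)^a2^{-(n-a)}$, which tends to zero. Some singleton has value at least one, and compactness handles each fixed size.

Adding a point multiplies the objective by its squared distance to the current span, divided by $\ell^2$. So the maximizer is an $\ell$-dictionary and has at least $D(\ell)$ points. Likewise, each of its features has a residual $\mathbf w$ against the other features with $\|\mathbf w\|\ge\ell$. Take $h_{\mathbf x}=\mathbf w/\|\mathbf w\|^2$. ∎

## B Proof of Results in Section 4.2

Give each pair of a round and a layer its own independent random draw and noise variable. A round that explores uses the noise of the layer where it explores, and any other round uses a further independent noise variable. This does not change the law of the process.

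The lists of a layer do not use that layer's draws or rewards. So by induction over layers, the rounds reaching a layer, their active sets and their lists are functions of the variables of earlier layers. In Lemmas 4.2 and 4.3 we condition on these variables. All matrices then act on a finite-dimensional space containing $\theta_\star$, the features of all offered arms, and the dictionaries used.

*Proof of Lemma 4.2.* Let $U$ be the span of a smallest $(\tau\sqrt r/2)$-dictionary. The subscript $\perp$ denotes compression to $U^\perp$. Define

$$F(\mathbf V)=\ln\det(\mathbf I+\mathbf V/r)-\ln\det(\mathbf I+\mathbf V_\perp/r).$$

This is $\ln\det\mathbf S$, where $\mathbf S$ is the Schur complement on $U$:

$$\mathbf w^\top\mathbf S\mathbf w=\min_{\mathbf w'\in U^\perp}(\mathbf w+\mathbf w')^\top(\mathbf I+\mathbf V/r)(\mathbf w+\mathbf w').$$

The formula shows that $\mathbf S$ is concave and non-decreasing in $\mathbf V$, and that $\mathbf I\preceq\mathbf S\preceq(1+\|\mathbf V\|)\mathbf I$. So $F$ is nonnegative, concave and non-decreasing. Since $\|\mathbf V_{t,r}\|\le T$, we have $F(\mathbf V_{t,r})\le D_rL$.

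Consider one step of the list construction. Let $\mathbf H$ be the matrix inverted in equation 2, and $\phi$ the appended feature. Adding $\phi\phi^\top/\tau^2$ raises $F$ by

$$\ln\frac{1+\phi^\top\mathbf H^{-1}\phi/\tau^2}{1+\phi_\perp^\top(\mathbf H_\perp)^{-1}\phi_\perp/\tau^2}\ge\ln\frac{2}{5/4}>\frac13,$$

because $\mathbf H_\perp\succeq r\mathbf I$ and $\|\phi_\perp\|^2\le\tau^2r/4$. Adding all of $\mathbf M_{t,r}/\tau^2$ to $\mathbf V_{t,r}$ therefore raises $F$ by at least $u_{t,r}/3$.

Apply Lemma 4.1 with $\mathbf X_t=\rho_{t,r}\mathbf M_{t,r}$ and $m=Lm_r$. For a nonempty list, $m\mathbf X_t=\min\{1,\kappa_r/u_{t,r}\}\mathbf M_{t,r}/\tau^2$. Concavity gives $\delta_t\ge\min\{u_{t,r},\kappa_r\}/3$.

Let $(b,\kappa')=(D_r/K,K)$ for a crowded stream, and $(b,\kappa')=(r,\kappa_r)$ otherwise. In each case $D_r\le b\kappa'$ and $\kappa'\le\kappa_r$. With $\Gamma=b\kappa'L$, Lemmas 4.1 and A.1 give

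$$\sum_t\min\{1,u_{t,r}/\kappa'\}\le3L\sum_t\min\{1,b\delta_t/\Gamma\}=O(L^3)\,W(b,m_r).$$

This is the claim for regular and closing streams. For a crowded stream, $u_{t,r}\le K$ implies $\min\{1,u_{t,r}/\kappa_r\}=\min\{1,u_{t,r}/K\}/c_r$. ∎

*Proof of Lemma 4.3.* Fix a light round $t$ and an active arm with feature $\phi$.

*The decomposition.* Write $\mathbf M_r=\mathbf M_{t,r}$ and $\mathbf E=\mathbf H_r+\mathbf M_r/\tau^2$. The list is complete, so $\phi^\top\mathbf E^{-1}\phi\le\tau^2$. Since $\mathbf H_r\preceq\mathbf E$, we get $\mathbf z_r^\top\mathbf H_r^{-1}\mathbf z_r\le\tau^2$. Also $\phi-\mathbf z_r=\mathbf M_r\mathbf E^{-1}\phi/\tau^2$. By Cauchy–Schwarz and $\mathbf M_r\preceq\tau^2\mathbf E$, every $\mathbf w$ satisfies

$$(\mathbf w^\top(\phi-\mathbf z_r))^2\le(\mathbf w^\top\mathbf M_r\mathbf w)\,\phi^\top\mathbf E^{-1}\phi/\tau^2\le\mathbf w^\top\mathbf M_r\mathbf w.$$

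Consequently,

$$\mathbf v_r^\top\mathbf G_r^{-1}\mathbf v_r\le4\tau^2,\qquad\text{and for }r\ge2,\quad \mathbf v_r\mathbf v_r^\top\preceq2(\mathbf M_r+\mathbf M_{r/2}).\tag{4}$$

The closing list is empty, so the $\mathbf v_r$ sum to $\phi$.

*Bounding the noise.* Fix $r$. Let $\lambda$ be the regularization in $\mathbf G_r$, which is $1$ for $r=1$ and $3r/2$ otherwise. For $s\prec t$, put $Z_s=\mathbf 1\{s\in\mathcal E_{t,r}\}\,\mathbf v_r^\top\mathbf G_r^{-1}\phi(\mathbf x_s)y_s$. These variables are independent. Rewards have second moment at most $2$, so

$$\sum_s\mathbb EZ_s=\mathbf v_r^\top\mathbf G_r^{-1}(\mathbf G_r-\lambda\mathbf I)\theta_\star=\mathbf v_r^\top\theta_\star-\beta_r,\qquad \sum_s\mathbb EZ_s^2\le2\mathbf v_r^\top\mathbf G_r^{-1}\mathbf v_r\le8\tau^2,$$

where $\beta_r=\lambda\mathbf v_r^\top\mathbf G_r^{-1}\theta_\star$.

Clipping moves the mean of the sum by at most $\sum_s\mathbb EZ_s^2/\tau\le8\tau$. By Bernstein's inequality and $L\ge24$, the clipped sum is within $L\tau$ of its mean except with probability

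$$2\exp\big(-L^2/(16+4L/3)\big)\le2e^{-L/2}.$$

The expected number of rounds in which this fails for some arm and stream is at most $2KLTe^{-L/2}\le1$. In any other light round, if all $|\beta_r|\le3\tau$, the error is at most $L(L+11)\tau\le2L^2\tau$.

*Bounding the bias.* We always have $|\beta_1|\le2\tau$, by equation 4 and $\mathbf G_1\succeq\mathbf I$. For $r\ge2$, use

$$F(\mathbf V)=\min_{\mathbf w}\big\{\lambda\|\mathbf w\|^2+(\mathbf w-\theta_\star)^\top\mathbf V(\mathbf w-\theta_\star)\big\}=\lambda\|\theta_\star\|^2-\lambda^2\theta_\star^\top(\lambda\mathbf I+\mathbf V)^{-1}\theta_\star .$$

This function is concave and non-decreasing, with values in $[0,\lambda]$. In Lemma 4.1 take

$$\mathbf X_s=\rho_{s,r}\mathbf M_{s,r}+\rho_{s,r/2}\mathbf M_{s,r/2},\qquad m=L\max\{m_r,m_{r/2}\},$$

so that $\lambda\mathbf I+\mathbf V_t=\mathbf G_r$. In a light round, equation 4 gives $m\mathbf X_t\succeq\mathbf v_r\mathbf v_r^\top/(2\tau^2)$. The Sherman–Morrison formula then yields

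$$\delta_t\ge\frac{\beta_r^2}{2\tau^2+\mathbf v_r^\top\mathbf G_r^{-1}\mathbf v_r}\ge\frac{\beta_r^2}{6\tau^2}.$$

So a light round in which some arm has $|\beta_r|>3\tau$ has $\delta_t\ge1$. By Lemmas 4.1 and A.1, the number of such rounds is at most

$$W(3r+1,m)=O(L)\max\{W(r,m_r),W(r/2,m_{r/2})\}.$$

Summing over the streams finishes the proof. ∎

*Proof of Theorem 4.4.* Let $Y$ be the largest term in the theorem. Call a round *faulty* in a layer that it reaches if it explores there, or if some active arm has error above $2L^2\tau$.

Both the probability of exploring and the indicator of not being light are at most $\sum_r\min\{1,u_{t,r}/\kappa_r\}$. The closing stream has $W(r,m_r)\le2W(r/2,m_{r/2})$. So by Lemmas 4.2 and 4.3, layer $\tau$ has $O(L^4)Y/\tau$ faulty rounds in expectation.

As long as a round has no fault, its best arm survives, and all arms surviving layer $\tau$ have gap at most $8L^2\tau$. A round whose first fault is in layer $\tau$ therefore has regret at most $16L^2\tau$. This includes $\tau=1$, since all gaps are at most $2$. Summing over layers gives $O(L^7)Y$.

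Rounds with no fault contribute at most $8L^2\tau T$, where $\tau$ is the last layer. In that layer $m_1\ge T$, so $\tau T=\mathrm{Miss}_1\le Y$. ∎

*Proof of Theorem 4.5.* Fix a feasible triple, and let $\ell=\tau\sqrt r/2$ and $m=\kappa/\tau^2$. First suppose $D(\ell)\ge2$.

Let $b=\max\{1,\lfloor r/2\rfloor\}$ and $u=\max\{1,\lfloor\kappa/2\rfloor\}$. Then $b\ge r/4$, $\kappa/4\le u\le K-1$, and $bu+1\le D(\ell)$. From Lemma A.2, take a point $\mathbf x^0$ and $b$ groups of $u$ further points $\mathbf x^{i,j}$. Take disjoint $m$-sparse sets $S_1,\dots,S_b$ of total size $W'=W(b,m)\ge W(r,m)/4$. Rounds in $S_i$ offer $\mathbf x^0$ and group $i$. Other rounds offer only $\mathbf x^0$.

Let $\Delta=\tau/8$ and $f=\Delta\sum_i\epsilon_ih_{\mathbf x^{i,j_i}}$, with independent uniform signs $\epsilon_i$ and indices $j_i\in[u]$. Then $\mathbb E\|f\|^2\le\Delta^2b/\ell^2\le1/16$.

Fix $t\in S_i$ and condition on the signs and indices of the other groups. The choice $\mathbf x_t$ is a function of the algorithm's randomness and the observations of rounds $s\prec t$. Let $\mathbb P_{j,\epsilon}$ be their law when $(j_i,\epsilon_i)=(j,\epsilon)$. Let $\mathbb P_0$ be their law when the $i$-th term of $f$ is deleted.

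If $N_j$ counts the pulls of $\mathbf x^{i,j}$ in those rounds, then $\sum_jN_j<m$ by sparsity. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,\epsilon})=\Delta^2\mathbb E_0N_j/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{\Delta^2m/(4u)}\le1/8$.

Round $t$ has regret $\Delta$ if it avoids $\mathbf x^{i,j}$ when $\epsilon=1$, or plays it when $\epsilon=-1$. Otherwise its regret is zero. Under $\mathbb P_0$, the probabilities of these two events average to $1/2$. So the expected regret of round $t$ is at least $3\Delta/8$.

The total regret never exceeds $\Delta W'$, and $\mathbb P(\|f\|>1)\le1/16$. Hence some $f$ with $\|f\|\le1$ has expected regret at least $(3/8-1/16)\Delta W'\ge\tau W(r,m)/128$.

If $D(\ell)=1$, then $r=\kappa=1$. Apply the above to $(\ell_0\tau,1,1)$, and use that $W$ is non-decreasing in $m$. ∎

## C Proof of Lemmas in Section 4.3

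*Proof of Lemma 4.6.* From Lemma A.2 with $\ell=3\Delta$, take a point $\mathbf x^0$ and $B+1$ groups of $u$ further points $\mathbf x^{i,j}$. Draw independently and uniformly a permutation $\omega$ of $[B+1]$, an index $J\in[u]$, and the returning member of each pair. Define

$$f_0=\Delta h_{\mathbf x^0},\qquad f_1=f_0+2\Delta h_{\mathbf x^{\omega(B+1),J}}.$$

Both functions have norm at most one. Client $0$ is always offered $\{\mathbf x^0\}$. Returning clients of stage $i$ are offered $\mathbf x^0$ and group $\omega(i)$. We compare two experiments.

- The first uses the benign schedule and $f_0$.
- The second uses the dropout schedule and $f_1$. Every non-returning partner is offered $\mathbf x^0$ and group $\omega(B+1)$.

The two functions agree on all arms offered to returning clients. So the experiments can be coupled to give the server identical histories.

Fix a client $a$ of stage $i$, and let $\Xi$ be its state after its first contact, including the algorithm's randomness. This state is the same in both experiments. It is independent of $J$ and of whether $a$ returns. Swapping $\omega(i)$ and $\omega(B+1)$ leaves it unchanged. Thus $(\Xi,\omega(i))$ and $(\Xi,\omega(B+1))$ have the same law.

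Let $\mathbb P_a$ be the law of $\Xi$ and the slot of $a$ in the first experiment, given that $a$ returns. Let $e_{a,j}$ be the expected number of pulls of the $j$-th arm of its group under $\mathbb P_a$. Let $\mathbb P_{a,j}$ be the corresponding law in the second experiment, given that $a$ does not return and $J=j$.

The two laws differ only in the mean reward of that arm, so $\mathrm{KL}(\mathbb P_a\|\mathbb P_{a,j})=2\Delta^2e_{a,j}$. By Pinsker's inequality, the expected number of its pulls under $\mathbb P_{a,j}$ is at most $e_{a,j}+n\Delta\sqrt{e_{a,j}}$. Under $\mathbb P_{a,j}$, every other pull has regret at least $\Delta$.

Let $\bar e$ be the average of $e_{a,j}$ over all $2gB$ clients and all $j$, and note that $gB\ge T/(4n)$. The expected regret in the first experiment is $gB\,u\bar e\Delta$. If $\bar e\ge1/(16\Delta^2)$, this is at least $uT/(64n\Delta)$. Otherwise, by Jensen's inequality and $n\ge1/\Delta^2$, the expected regret in the second experiment is at least

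$$gB\,\Delta\big(n-\bar e-n\Delta\sqrt{\bar e}\big)\ge\frac{T\Delta}4\Big(1-\frac1{16}-\frac14\Big)\ge\frac{T\Delta}8 .$$

In either case, some realization of the schedule, arm sets and reward function does at least as badly as the average. ∎

*Proof of Lemma 4.7.* For $\xi>0$, run Algorithm 1 with $c_r=\max\{1,\tau/\xi\}$. Every $\mathrm{Expl}_r$ is at most $\xi T$, and so is every $\mathrm{Miss}_r$ in a layer with $\tau\le\xi$. In the other layers, $m_r\le K/(\xi\tau)$.

In a benign schedule, an $m$-sparse set contains at most $\lceil m\rceil$ rounds of client $0$. Among its other rounds, at most $T/B$ lie in the last stage that they meet. Fewer than $m$ lie in earlier stages, since these precede every returning client's round in that last stage. So $W(r,m)\lesssim r(m+T/B)$. For $\tau>\xi$, using $q\ge1$,

$$\mathrm{Miss}_r\lesssim K\xi^{-q-1}+\xi^{1-q}T/B.$$

This is at most $2\xi T$ for $\xi=\max\{B^{-1/q},(K/T)^{1/(q+2)}\}$.

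In a dropout schedule, at most $2T/n$ clients act, and each contributes at most $\lceil m\rceil$ rounds to an $m$-sparse set. So $W(r,m)\lesssim rmT/n$, even if all contacts are ignored. For $\tau>\xi$ we get $\mathrm{Miss}_r\lesssim K\xi^{-q-1}T/n$, which equals $\xi T$ for $\xi=(K/n)^{1/(q+2)}$.

Theorem 4.4 gives both claims. ∎

## D Proof of Theorem 4.8 in Section 4.3

By Theorems 4.4 and 4.5, each upper bound reduces to comparing $\mathrm{Miss}_r$ and $\mathrm{Expl}_r$ with $\mathcal R=\mathcal R(\sigma)$ for a crowded stream. We abbreviate $c=c_r$, $b=D_r/K$ and $m=cK/\tau^2$. None of the choices of $c$ below depends on $\sigma$.

### D.1 Smooth Kernels

In each layer, let $r_*$ be the first stream that is not crowded, and take $c=r_*/r$.

*Bounding the first term.* The triple $(\tau,r_*/2,K)$ is feasible, and $rm=r_*K/\tau^2$. Lemma A.1 gives $\mathrm{Miss}_r\le10\mathcal R$.

*Bounding the second term.* The hypothesis with $x=\sqrt c$ gives $D_r\le AcD_{r_*}\le Acr_*K$, that is, $b\le Ac^2r$. Put

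$$\tau'=\tau/\sqrt c,\qquad r'=\max\{1,\ b/(A\sqrt c)\}.$$

We claim that $(\tau',r',K)$ is feasible. If $r'=1$, then $D(\tau'/2)\ge D_r>K$. Otherwise $r'\le c^{3/2}r$, so $\tau'\sqrt{r'}\le c^{1/4}\tau\sqrt r$. The hypothesis with $x=c^{1/4}$ then gives

$$D(\tau'\sqrt{r'}/2)\ge D_r/(A\sqrt c)=r'K.$$

Since $m=K/\tau'^2$, Lemma A.1 yields

$$\mathrm{Expl}_r\le\frac\tau c\cdot5A\sqrt c\;W(r',m)=5A\,\tau'W(r',K/\tau'^2)\le5A\mathcal R .\qquad∎$$

### D.2 Rough Kernels

Here $1<q<2$ and $q/p=1-q/2$. Define

$$\varepsilon=T^{-1/(q+2)},\qquad \alpha=\frac{q(q-1)}2=1-\frac{q(q+1)}p\in(0,1),\qquad \Lambda=\varepsilon^{-\alpha/(q+3)}.$$

The claim is $\Pi_T=\tilde\Theta(\Lambda)$.

Solving $r\le D(\tau\sqrt r/2)$ shows that non-closing streams have $r\lesssim\tau^{-q}$. It also shows that for each $\xi\in(0,1]$, a triple $(\xi,r',1)$ with $r'\asymp\xi^{-q}$ is feasible. By Lemma A.1,

$$W(b',m')\lesssim\mathcal R/\xi\qquad\text{whenever } b'\lesssim\xi^{-q}\text{ and } b'm'\lesssim\xi^{-q-2}.\tag{5}$$

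In particular, $T=W(1,T)\lesssim\mathcal R/\varepsilon$.

*Upper bound.* Take $c=\Lambda^{q+2}\max\{1,\tau^{-q}/r\}$. Then $rm\lesssim(\Lambda/\tau)^{q+2}$, and equation 5 with $\xi=\tau/\Lambda$ gives $\mathrm{Miss}_r\lesssim\Lambda\mathcal R$.

For the second term, apply equation 5 to $W(b,m)$ with $\xi=\min\{m^{-1/2},b^{-1/q}\}$. If $\xi=m^{-1/2}$, then $\mathrm{Expl}_r\lesssim\sqrt{K/c}\,\mathcal R\lesssim\mathcal R$.

Otherwise let $\ell=\tau\sqrt r$. Then $b\lesssim\ell^{-p}$, and since $q>1$,

$$\tau/c\le\tau^{q+1}r/\Lambda^{q+2}\le\ell^{q+1}/\Lambda^{q+2}.$$

Using also $W(b,m)\le T\lesssim\mathcal R/\varepsilon$,

$$\mathrm{Expl}_r\lesssim\frac{\ell^{q+1}}{\Lambda^{q+2}}\min\{\ell^{-p/q},\varepsilon^{-1}\}\,\mathcal R\le\frac{\ell^{q+1}}{\Lambda^{q+2}}\,\ell^{-(1-\alpha)p/q}\,\varepsilon^{-\alpha}\,\mathcal R=\Lambda\mathcal R .$$

*Lower bound.* Assume $T$ is large, since $\Pi_T\ge1$ always. Take $u=1$ and $B=\lceil\varepsilon^{-q}\rceil$. Choose $\Delta\asymp\varepsilon^{q/p}$ small enough that $D(3\Delta)\ge B+2$. Let $n=\lceil(\Lambda/\Delta)^{q+2}\rceil\ge\Delta^{-2}$.

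Both $B\asymp T^{q/(q+2)}$ and $n\asymp T^{(3-q)/(3+q)}$ are $o(\sqrt T)$, so $2Bn\le T$. Lemmas 4.6 and 4.7 give

$$\Pi_T=\tilde\Omega\Big(\min\Big\{\frac1{n\Delta\varepsilon},\ \Delta\,n^{1/(q+2)}\Big\}\Big).$$

The second entry is at least $\Lambda$. The first is of order $\Delta^{q+1}/(\Lambda^{q+2}\varepsilon)\asymp\varepsilon^{-\alpha}/\Lambda^{q+2}=\Lambda$. ∎

### D.3 The Linear Kernel

Take $\ell_0=1/2$, and let $\Lambda=Q^{1/10}$.

*Upper bound.* A crowded stream has $b=d/K>r$ and $r\tau^2<4$. For $\xi\in(0,1]$, let $r_\xi=\min\{b,\xi^{-2}\}$. The triple $(\xi,r_\xi,K)$ is feasible, so

$$W(r_\xi,K/\xi^2)\le\mathcal R/\xi.\tag{6}$$

Let $\zeta=\tau/\Lambda$ and take $c=4\Lambda^2r_\zeta/r$. Since $r\le4r_\zeta$, we have $c\ge1$. Also $rm=4r_\zeta K/\zeta^2$. Equation 6 and Lemma A.1 give $\mathrm{Miss}_r\le20\Lambda\mathcal R$.

If $c/\tau^2\ge b$, equation 6 with $\xi=\tau/\sqrt c$ gives $\mathrm{Expl}_r\le\mathcal R/\sqrt c\le\mathcal R$.

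Suppose instead that $c/\tau^2<b$. Since $c/\tau^2\ge r_\zeta$, this forces $r_\zeta=\zeta^{-2}$, and hence $c\ge\Lambda^4$. We claim that $W(b,m)\le5\sqrt Q\,\mathcal R$.

- If $Q=b$, use equation 6 with $\xi=b^{-1/2}$, together with $m<Kb$.
- If $Q<b$, then $T\le KQ^2$. Equation 6 with $\xi=Q^{-1/2}$ and Lemma A.1 give $T=W(1,T)\le5\sqrt Q\,\mathcal R$.

Thus $\mathrm{Expl}_r\le5\Lambda^{-4}\sqrt Q\,\mathcal R=5\Lambda\mathcal R$.

*Lower bound.* Assume $Q$ exceeds a large constant, so that $KQ\le d$ and $KQ^2\le T$. Take

$$u=K-1,\qquad B=\lfloor Q/2\rfloor,\qquad \Delta=1/6,\qquad n=\lceil36K\Lambda^4\rceil .$$

Then $u(B+1)+1\le d$, $n\ge\Delta^{-2}$, and $2Bn\le37KQ^{7/5}\le T$.

By Lemma 4.6, every algorithm has regret $\Omega(T/\Lambda^4)$ on a benign schedule or $\Omega(T)$ on a dropout schedule. By Lemma 4.7 with $q=2$, these schedules have $R^*(\sigma)=\tilde O(T/\Lambda^5)$ and $R^*(\sigma)=\tilde O(T/\Lambda)$, respectively. In both cases the ratio is $\tilde\Omega(\Lambda)$. ∎
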